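# A Spectral Threshold for Self-Trained Pessimistic Model-Based Reinforcement Learning in Connected Vehicle Fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for pessimistic Model-Based Reinforcement Learning (MBRL) assume that the data cover a good policy. In the multi-agent algorithm MA-PMBRL, however, the pessimistic vehicles produce the data themselves and pass them to their neighbors. We ask whether such a fleet ever creates the coverage it needs. For a Gaussian speed-control model, the answer is decided by the second eigenvalue $\lambda$ of the fleet's data-averaging matrix. Let $B$ be the scale of the confidence radius. If $\lambda>1/2$, every vehicle becomes permanently near-optimal after $\tilde\Theta(B^{2/(2\lambda-1)})$ episodes, and we determine this time up to a constant factor. If $\lambda<1/2$, no vehicle approaches the optimum for $\exp(\Omega(B^2))$ episodes, or ever if the radius grows slightly faster. At $\lambda=1/2$ the delay is still superpolynomial. The result covers fixed and time-varying communication graphs. It shows that a longer communication range can stop a fleet from learning, and that sending fewer samples restores learning.

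## 1 Introduction

Pessimistic MBRL fits a transition model, surrounds it with a set of plausible models, and selects the policy with the best worst-case value. This policy competes with any policy that the data cover [2]. Wen, Li, Xu and Zhao [1] apply the principle to connected autonomous vehicles. In their algorithm, MA-PMBRL, each vehicle solves a max-min problem over a Kullback–Leibler (KL) ball, drives for one episode, and passes the new transitions to the vehicles within range $d$. The statistical term of their group Probably Approximately Correct (PAC) bound scales as $\sqrt{C_{\pi^*}\bar\chi I/(kH)}$. Here $I$ is the fleet size, $kH$ the number of steps, $C_{\pi^*}$ a coverage coefficient, and $\bar\chi$ the clique cover number of the communication graph. This term improves as $d$ grows.

That analysis draws the data from a fixed distribution with partial coverage. The algorithm has no such distribution. After one random episode, all its data come from pessimistic policies, which stay close to what has already been tried. This raises a question:

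*Does a fleet of pessimists generate the coverage it needs, and does more communication help it do so?*

We answer it for single-lane speed control with the max-min problem solved exactly. A very uncertain pessimist essentially repeats the average action in its dataset. Variety in the data must therefore come from disagreement between vehicles. Sharing data makes this disagreement decay like $k^{\lambda-1}$, so the information about untried actions grows like $\sum_k k^{2\lambda-2}$. The series diverges polynomially exactly when $\lambda>1/2$. The work lies in showing that the nonlinear and noisy decisions neither destroy this source of information nor quickly replace it. Our contributions are as follows.

- We prove that the fleet learns in time polynomial in $B$ if and only if $\lambda>1/2$, with matching upper and lower bounds in that case (Theorem 1). At confidence level $1-\delta$, the learning time is polylogarithmic in $1/\delta$ above the threshold and at least a power of $1/\delta$ below it.
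- We show that the clique cover number does not govern learning on self-collected data. Adding one link to a path of four vehicles leaves $\bar\chi$ unchanged and turns a polynomial learning time into an exponential one.
- We derive critical ranges. On a large ring with fixed neighbors, learning stops once each vehicle hears about 60% of the fleet. If the vehicles mix freely, one neighbor on average is already too many. A cap on the number of transmitted samples restores learning on every connected graph.

**Table 1. Main notation.**

| Symbol | Meaning |
|---|---|
| $I,\ H,\ k$ | Number of vehicles, episode length, episode index |
| $x^*,\ \Delta=x^*-1$ | Optimal command and its distance from the initially tested range |
| $W,\ \lambda,\ \alpha=\lambda-\frac12$ | Averaging matrix, its second eigenvalue, excess over the threshold |
| $\ell_k=\ln(ek),\ \beta_k=B\ell_k^{\kappa}$ | Logarithmic factor and confidence radius |
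| $N_{i,k},\ m_{i,k},\ J_{i,k}$ | Size, mean command and dispersion of dataset $i$ |

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the algorithm. Section 5 proves the threshold, Section 6 evaluates it on traffic networks, and Section 7 concludes.

## 2 Related Works

### 2.1 Multi-Agent Learning on Communication Graphs

For optimistic learners, better connectivity improves the known bounds, through the clique cover number [3] or the spectral gap [4]. For myopic learners, the effect of the network has been studied since Bala and Goyal [5]. Lazer and Friedman [6] and Zollman [7] found in simulations that sparse networks can do better because they preserve diversity for longer. This qualitative idea is theirs. Immorlica et al. [8] design one particular network on which myopic agents explore a finite set of arms. We know of no earlier necessary and sufficient condition on the network for pessimistic learners, nor of a learning time expressed through its spectrum.

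The value $1/2$ is familiar from Friedman's urn and from reinforced processes on networks [9], where it separates regimes of fluctuation around a common limit. Our linearized recursion is of that type. Here the threshold decides which action the fleet ends up playing.

### 2.2 Pessimistic Model-Based Reinforcement Learning

The guarantees of [2], and their sharper form in [10], take the coverage of the dataset as given. Pessimistic agents that gather their own data can fail. This is known for two-armed bandits with a shared history [11], for offline-to-online bandits [12], and for a Bayesian lower-quantile rule [13]. None of these results involves a communication graph. Incomplete learning under greedy least squares goes back to Lai and Robbins [14]. From that literature, see also [15], we take the dispersion of past actions as the measure of information.

## 3 Preliminaries and System Model

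### 3.1 Preliminaries

Let $V_{T,\pi}$ be the $\gamma$-discounted value of policy $\pi$ under transition model $T$, with $\gamma\in(0,1)$. Given a dataset $\mathcal D$ with maximum likelihood model $\hat T$, the policy prescribed in [1] solves

$$
\max_\pi\ \min_{T\in\mathcal M_{\mathcal D}}V_{T,\pi},\qquad
\mathcal M_{\mathcal D}=\big\{T:\ \mathbb E_{\mathcal D}\,\mathrm{KL}(T\,\|\,\hat T)\le\xi\big\}. \tag{1}
$$

### 3.2 System Model

As in [1], the vehicles act in parallel copies of one Markov decision process (MDP). In a single lane, the action is a scalar speed command.

**Assumption 1 (Speed control).** The speed $v_t$ and reward $r_t$ under the command $x_t\in[0,x_{\max}]$ satisfy

$$
v_{t+1}=\rho v_t+a+bx_t+\sigma\varepsilon_t,\qquad r_t=v_t-g_0(x_t).
$$

The $\varepsilon_t$ are independent standard Gaussians. The parameter $\theta=(a,b)$ is unknown, while $\rho\in[0,1)$, $\sigma>0$ and $g_0$ are known. The function $g=(1-\gamma\rho)g_0/\gamma$ is twice continuously differentiable on $\mathbb R$, with $1/L\le g''\le L$. The solution of $g'(x^*)=b$ lies in $(1,x_{\max}]$. In the first episode, the $H\ge2$ commands of every vehicle are independent and uniform on $[0,1]$.

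Thus the optimum lies outside the initially tested range, by the margin $\Delta=x^*-1$. Put $f_\theta(x)=a+bx-g(x)$. Summing the speed recursion gives

$$
V_{\theta,\pi}=\frac{\mathbb E v_0}{1-\gamma\rho}+\frac{\gamma}{1-\gamma\rho}\sum_{t\ge0}\gamma^t\,\mathbb E_{\theta,\pi}f_\theta(x_t). \tag{2}
$$

The suboptimality of a constant command $x$ is therefore a fixed multiple of

$$
\operatorname{Gap}(x)=f_\theta(x^*)-f_\theta(x)\in\Big[\tfrac1{2L}(x-x^*)^2,\ \tfrac L2(x-x^*)^2\Big].
$$

After episode $k$, vehicle $i$ stores the first $A^{(k)}_{ij}\in\{0,\dots,H\}$ transitions made by vehicle $j$ in that episode. The matrix $A^{(k)}$ is symmetric with diagonal entries $H$. The protocol of [1] has $A^{(k)}_{ij}=H$ for vehicles within range and $0$ otherwise.

**Assumption 2 (Communication schedule).** The schedule is deterministic, and there is a matrix $A$ with connected support graph such that

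$$
\sum_{l\le k}A^{(l)}=kA+O(k^{3/4}).
$$

Either the schedule is constant, or nothing is exchanged during the first $I$ episodes.

This allows periodic schedules. By Hoeffding's inequality and Borel–Cantelli, it also allows almost every realization of an independent i.i.d. schedule with connected mean. The last condition excludes schedules that erase the initial disagreement exactly.

Let $n_i=\sum_jA_{ij}$ and $W_{ij}=A_{ij}/n_i$. The stochastic matrix $W$ is self-adjoint for $\langle v,v'\rangle=\sum_in_iv_iv'_i$, whose norm we denote by $\|\cdot\|$. Let $\lambda$ be the second largest eigenvalue of $W$, with $\lambda=0$ if $I=1$. Connectivity gives $\lambda<1$, and $\operatorname{tr}W=\sum_iH/n_i\ge1$ gives $\lambda\ge0$.

## 4 The Self-Trained Pessimistic Fleet

### 4.1 Dynamics Model Learning

After episode $k$, the dataset $\mathcal D_{i,k}$ of vehicle $i$ has $N_{i,k}\in[Hk,IHk]$ transitions. Let $m_{i,k}$ be their mean command, and define

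$$
J_{i,k}=\sum_{\mathcal D_{i,k}}(x-m_{i,k})^2,\qquad
\Sigma_{i,k}=\sum_{\mathcal D_{i,k}}(1,x)^\top(1,x).
$$

Almost surely $J_{i,k}>0$. The maximum likelihood estimate $\hat\theta_{i,k}=(\hat a,\hat b)$ is the least-squares fit of $v_{t+1}-\rho v_t$ on $(1,x_t)$. We use the radius

$$
\xi_{i,k}=\frac{\beta_k^2}{2\sigma^2N_{i,k}},\qquad \beta_k=B\ell_k^\kappa,\qquad \kappa\ge\tfrac12 .
$$

The KL ball in (1) is then the ellipsoid $\|\theta'-\hat\theta_{i,k}\|_{\Sigma_{i,k}}\le\beta_k$. The standard choice is $\kappa=1/2$ with $B^2$ of order $\ln(e/\delta)$, as justified by the following lemma, proved in the Appendix.

**Lemma 1 (Confidence).** There is a constant $C$, independent of $B$ and $\delta$, such that with probability at least $1-\delta$,

$$
\|\hat\theta_{i,k}-\theta\|_{\Sigma_{i,k}}^2\le C\ln(e/\delta)\,\ell_k\qquad\text{for all } i,k.
$$

### 4.2 Constrained Pessimistic Policy

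Dropping indices, the minimum of $f_{\theta'}(x)$ over the ellipsoid is

$$
\underline f(x)=f_{\hat\theta}(x)-\beta\sqrt{\frac1N+\frac{(x-m)^2}{J}}. \tag{3}
$$

Since $f_{\theta'}(x)$ is affine in $\theta'$ and strictly concave in $x$, it has a saddle point $(\hat x,\tilde\theta)$, where $\hat x$ maximizes $\underline f$. By (2), the constant command $\hat x$ is the unique optimal policy under $\tilde\theta$, and $\tilde\theta$ is its worst model. So this command solves (1) over all policies.

**Algorithm 1 (MA-PMBRL with an exact max-min step).** Run the random first episode. Then, for $k=1,2,\dots$, each vehicle $i$ does the following.

1. Exchange the transitions of episode $k$ according to $A^{(k)}$.
2. Compute $\hat\theta_{i,k}$ from $\mathcal D_{i,k}$.
3. Play the maximizer $x_{i,k+1}$ of (3) over $[0,x_{\max}]$ throughout episode $k+1$.

## 5 Theoretical Guarantees

### 5.1 Methodology

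Fix a failure probability $\eta\in(0,1)$. Positive constants $c,C$ may change from line to line. They depend on the MDP, the schedule, $\kappa$ and $\eta$, but never on $B$ or $k$. Throughout, $B$ exceeds a sufficiently large constant of this kind.

Write $x_{k+1}=m_k+u_k$ in vector form, so that $u_{i,k}$ is the departure of vehicle $i$ from its mean command. The means satisfy

$$
m_{k+1}=M_km_k+U_ku_k, \tag{4}
$$

where

$$
U_k=\operatorname{diag}(N_{i,k+1})^{-1}A^{(k+1)},\qquad M_k=\operatorname{diag}(N_{i,k}/N_{i,k+1})+U_k .
$$

The matrix $M_k$ is stochastic and $\|U_k\|\le C/k$. Let $\Phi_{k,l}=M_{k-1}\cdots M_l$, and let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The next lemma is also proved in the Appendix.

**Lemma 2 (Averaging).** For all $l\le k$ we have $\|\Pi\Phi_{k,l}\|\le C(k/l)^{\lambda-1}$. If $\lambda>0$ and $\varphi$ is a unit eigenvector for $\lambda$, then the functionals $v\mapsto k^{1-\lambda}\langle\varphi,\Phi_{k,1}v\rangle$ converge to a functional $Q$, and $Q(m_1)\ne0$ almost surely.

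The law of $m_1$ does not depend on $B$. By Lemmas 1 and 2, there is therefore a constant $C_0$ such that, with probability at least $1-\eta$,

$$
\|\hat\theta_{i,k}-\theta\|_{\Sigma_{i,k}}\le C_0\sqrt{\ell_k}\ \text{ for all } i,k,
\qquad |Q(m_1)|\ge 1/C_0\ \text{ if }\lambda>\tfrac12. \tag{5}
$$

**All remaining arguments are deterministic on this event.** For $B\ge C_0$, the true model lies in every constraint set. Since $(\Sigma^{-1})_{22}=1/J$, we also have

$$
|\hat b-b|\le C_0\sqrt{\ell_k/J}\le\beta_k/\sqrt J .
$$

We first bound a single decision. We then control the fleet while all decisions remain small, and finally follow its escape when $\lambda>1/2$.

### 5.2 Bounds for Each Agent

**Lemma 3 (One decision).** Fix $i,k$, drop the indices, and write $x=x_{i,k+1}=m+u$. Put $z=(\hat b-g'(m))\sqrt J/\beta$.

- (a) If $|z|\le1/2$, then $|u|\le2|z|\sqrt{J/N}$.
- (b) If $z>0$, then $u\ge\min\Big\{x_{\max}-m,\ \dfrac{z\sqrt{J/N}}{1+LJ/(\beta\sqrt N)}\Big\}$.
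- (c) $|x-x^*|\le2L\beta/\sqrt J$.
- (d) $\operatorname{Gap}(x)\le\operatorname{Gap}(m)+2\beta/\sqrt N$.

*Proof.* Let $\tilde x$ maximize the strongly concave function (3) over $\mathbb R$. Then $x$ is the projection of $\tilde x$ onto $[0,x_{\max}]$, an interval that contains $m$ and $x^*$. With $w=(\tilde x-m)\sqrt{N/J}$, stationarity reads

$$
\hat b-g'(\tilde x)=\frac{\beta}{\sqrt J}\,\frac{w}{\sqrt{1+w^2}}. \tag{6}
$$

By the mean value theorem, for some $\chi\in[1/L,L]$,

$$
z=\frac{\chi J}{\beta\sqrt N}\,w+\frac{w}{\sqrt{1+w^2}}.
$$

Both terms have the sign of $w$. Hence $|w|/\sqrt{1+w^2}\le|z|$, which gives (a). Also $|z|\le|w|\,(1+LJ/(\beta\sqrt N))$, which gives (b). Equation (6) yields $|g'(x^*)-g'(\tilde x)|\le2\beta/\sqrt J$, and (c) follows. Finally, $\theta$ lies in the ellipsoid, so

$$
f_\theta(x)\ge\underline f(x)\ge\underline f(m)\ge f_\theta(m)-2\beta/\sqrt N ,
$$

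which is (d). ∎

We use two elementary facts about dispersion. First, if a subset of $\mathcal D_{i,k}$ has $p$ transitions with mean command $\bar x$, then

$$
J_{i,k}\ge p\,(\bar x-m_{i,k})^2. \tag{7}
$$

Second, with $Z_{i,k}=\sum_jA^{(k+1)}_{ij}(x_{j,k+1}-m_{i,k})^2$,

$$
\frac{Z_{i,k}}{I+1}\le J_{i,k+1}-J_{i,k}\le Z_{i,k}. \tag{8}
$$

Indeed, the increment equals $Z_{i,k}-N_{i,k+1}(m_{i,k+1}-m_{i,k})^2$. By Cauchy–Schwarz, this is at least $Z_{i,k}N_{i,k}/N_{i,k+1}$.

### 5.3 Group PAC Bounds

Define the total information, the scaled disagreement and the scaled departure by

$$
S_k=\sum_iJ_{i,k},\qquad q_k=\sqrt k\,\|\Pi m_k\|,\qquad F_k=\sqrt k\,\|u_k\|.
$$

Recall that $\alpha=\lambda-\frac12$, and put $\Omega_k=\sum_{l<k}F_l\,l^{-1-\alpha}$.

**Lemma 4 (Fleet recursions).** For all $k$,

$$
S_{k+1}\le S_k+C\,(q_k^2+F_k^2)/k,\qquad q_k\le Ck^\alpha(1+\Omega_k), \tag{9}
$$

$$
\max_i\max\{m_{i,k},x_{i,k+1}\}\le1+C\sum_{l<k}F_l\,l^{-3/2}+F_k\,k^{-1/2}. \tag{10}
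$$

If $C(\sqrt{S_k}+\sqrt{\ell_k})\le\beta_k$, then

$$
F_k\le C\sqrt{S_k}\,\big(\sqrt{S_k}+\sqrt{\ell_k}\big)/\beta_k. \tag{11}
$$

If $\alpha>0$ and $k\ge C$, then

$$
\sqrt{S_k}\ge ck^\alpha(1-C\Omega_k). \tag{12}
$$

*Proof.* The first bound in (9) follows from (8) and the identity $x_{j,k+1}-m_{i,k}=(m_{j,k}-m_{i,k})+u_{j,k}$.

Unrolling (4) gives

$$
m_k=\Phi_{k,1}m_1+\sum_{l<k}\Phi_{k,l+1}U_lu_l .
$$

We have $\|U_lu_l\|\le CF_l\,l^{-3/2}$. So Lemma 2 gives

$$
\sqrt k\,\|\Pi(m_k-\Phi_{k,1}m_1)\|\le Ck^\alpha\Omega_k, \tag{13}
$$

and the second bound in (9) follows. The same expansion gives (10), because each $\Phi_{k,l}$ is stochastic and $m_1\in[0,1]^I$.

For (11), note that $|b-g'(m)|\le Lx_{\max}$. Hence every vehicle has $|z|\le C(\sqrt{S_k}+\sqrt{\ell_k})/\beta_k$, and Lemma 3(a) applies.

For (12), Lemma 2, (5) and (13) give $q_k\ge ck^\alpha(1-C\Omega_k)$ for $k\ge C$. It remains to show $q_k\le C\sqrt{S_k}$. Suppose $A_{ij}>0$. By Assumption 2, for $k\ge C$ the datasets of $i$ and $j$ share at least $ck$ transitions. Applying (7) to this common subset in both datasets gives $k(m_{i,k}-m_{j,k})^2\le CS_k$. Connectivity then gives $q_k\le C\sqrt{S_k}$. ∎

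We compare $S_k$ with the information that disagreement alone would produce:

$$
\Psi_k=\sum_{l\le k}l^{2\alpha-1}\ \asymp\
\begin{cases}k^{2\alpha},&\alpha>0,\\ \ell_k,&\alpha=0,\\ 1,&\alpha<0.\end{cases}
$$

Define the deterministic sequences

$$
G_k=\frac{\sqrt{\Psi_k}\,(\sqrt{\Psi_k}+\sqrt{\ell_k})}{\beta_k},\qquad
e_k=k^\alpha\sum_{l<k}G_l\,l^{-1-\alpha}.
$$

Call a horizon $K\le\infty$ *$\zeta$-quiet* if, for every finite $k\le K$,

$$
G_k\le\zeta\sqrt{\Psi_k}\qquad\text{and}\qquad\sum_{l\le k}\frac{e_l^2+G_l^2}{l}\le\zeta^2\Psi_k. \tag{14}
$$

**Lemma 5 (Quiet phase).** There is a constant $\zeta_0>0$ with the following property. If $K$ is $\zeta_0$-quiet, then for all $k\le K$ and all $i$,

$$
S_k\le C\Psi_k,\qquad F_k\le CG_k,\qquad \max\{m_{i,k},x_{i,k+1}\}\le1+\Delta/4 .
$$

*Proof.* We prove $S_k\le C_1\Psi_k$ by induction, for a constant $C_1\ge1$ chosen below. In this proof, unnamed constants do not depend on $C_1$.

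Suppose the bound holds up to $k\le K$. If $\zeta_0\sqrt{C_1}$ is small enough, the first condition in (14) lets us apply (11). This gives $F_l\le CC_1G_l$ for $l\le k$. By (9), $q_l\le C(l^\alpha+C_1e_l)$. Summing the recursion for $S$ and using (14),

$$
S_{k+1}\le S_1+C\Psi_k+CC_1^2\sum_{l\le k}\frac{e_l^2+G_l^2}{l}\le C_2\,(1+C_1^2\zeta_0^2)\,\Psi_k .
$$

Here $C_2\ge I^2H\ge S_1$ does not depend on $C_1$. Taking $C_1=2C_2$ and $\zeta_0\le1/C_1$ closes the induction.

We also obtain $F_l\le CC_1\zeta_0\sqrt{\Psi_l}$. Since $\alpha<1/2$, both $\sum_l\sqrt{\Psi_l}\,l^{-3/2}$ and $\sup_l\sqrt{\Psi_l/l}$ are finite. The right side of (10) is therefore at most $1+CC_1\zeta_0$. This is at most $1+\Delta/4$ for small $\zeta_0$. ∎

**Lemma 6 (Quiet horizons).**

- (a) If $\alpha>0$, put $\omega_k=k^\alpha/\beta_k$. Then every finite $K$ is $C\omega_K$-quiet, and $\sum_{l<K}G_l\,l^{-1-\alpha}\le C\omega_K$.
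- (b) If $\alpha=0$, every $K$ with $\ell_K\le cB^{2/3}$ is $\zeta_0$-quiet.
- (c) If $\alpha<0$, every $K$ with $\ell_K\le cB^2$ is $\zeta_0$-quiet. If also $\kappa>1$, then $K=\infty$ is $\zeta_0$-quiet.

*Proof.* For $l\le k$ and any fixed $\epsilon>0$,

$$
\ell_k\le\ell_l\,(1+\ln(k/l))\le C_\epsilon\,\ell_l\,(k/l)^\epsilon. \tag{15}
$$

(a) By (15), $\omega_l\le C(l/k)^{\alpha/2}\omega_k$ for $l\le k$. Since $\ell_k\le Ck^{2\alpha}$, we have $G_k\le Ck^\alpha\omega_k$. Thus

$$
\sum_{l<k}G_l\,l^{-1-\alpha}\le C\sum_{l<k}\frac{\omega_l}{l}\le C\omega_k,
$$

so $e_k\le Ck^\alpha\omega_k$. Both conditions in (14) follow with $\zeta=C\omega_K$.

(b) Here $G_k\le C\sqrt{\ell_k}/B$ and $e_k\le C\ell_k^{3/2}/B$. The sum in (14) is at most $C\ell_k^4/B^2$. This is at most $\zeta_0^2\Psi_k$ when $\ell_k\le cB^{2/3}$. The first condition holds because $B$ is large.

(c) Here $G_k\le C\ell_k^{1/2-\kappa}/B$, so the first condition again holds. By (15),

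$$
G_l\le C(k/l)^{|\alpha|/2}\,\ell_k^{1/2-\kappa}/B\qquad(l\le k),
$$

and hence $e_k\le C\ell_k^{1/2-\kappa}/B$. The sum in (14) is at most $CB^{-2}\sum_{l\le k}\ell_l^{1-2\kappa}/l$. This is always at most $C\ell_k/B^2$, and it is at most $C/B^2$ when $\kappa>1$. ∎

For $\lambda>1/2$, define

$$
K_B=\big(B\ln^\kappa(eB)\big)^{2/(2\lambda-1)}.
$$

**Lemma 7 (Escape).** If $\lambda>1/2$, then some $k_1\asymp K_B$ is $\zeta_0$-quiet, and $\operatorname{Gap}(x_{i,k})\le CK_B^{-2(1-\lambda)}$ for all $i$ and all $k\ge CK_B$.

*Proof.* Let $k_1=\lceil sK_B\rceil$ for a small constant $s>0$. As $B\to\infty$, we have $\omega_{k_1}\to s^\alpha\alpha^\kappa$. By Lemmas 5 and 6(a), we can fix $s$ so that $k_1$ is $\zeta_0$-quiet and the factor $1-C\Omega_{k_1}$ in (12) is at least $1/2$.

Write $\beta=\beta_{k_1}$. Then $\beta\asymp k_1^\alpha$, and so

$$
\beta^2/k_1\asymp K_B^{-2(1-\lambda)}\to0\qquad(B\to\infty). \tag{16}
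$$

By (12), some vehicle $i$ has $J_{i,k_1}\ge c\beta^2$. By Lemma 5, every vehicle $j$ has $m_{j,k_1}\le1+\Delta/4$.

In Steps 1–3 we consider only $k\in[k_1,k_1^2]$, where $\beta\le\beta_k\le2^\kappa\beta$. Put $C_*=(2^{\kappa+3}L/\Delta)^2$, and call vehicle $j$ *informed* at time $k$ if $J_{j,k}\ge C_*\beta^2$. By (8), an informed vehicle stays informed. Two facts hold:

- An informed vehicle plays $x_{j,k+1}\ge1+3\Delta/4$, by Lemma 3(c).
- An uninformed vehicle has $m_{j,k}\le1+\Delta/2$. Indeed, (7) applied to $\mathcal D_{j,k_1}$ gives $(m_{j,k}-m_{j,k_1})^2\le C_*\beta^2/k_1$, which tends to zero by (16).

*Step 1: vehicle $i$ becomes informed.* While $i$ is uninformed, $b-g'(m_{i,k})\ge\Delta/(2L)$. Its statistic in Lemma 3 therefore satisfies

$$
z\ge\frac{\Delta}{2L}\frac{\sqrt{J_{i,k}}}{\beta_k}-\frac{C_0}{B}\ge c .
$$

Moreover, $J_{i,k}/(\beta_k\sqrt{N_{i,k}})\le C_*\beta/\sqrt{k_1}\to0$ and $x_{\max}-m_{i,k}\ge\Delta/2$. Lemma 3(b) gives $u_{i,k}\ge c\beta/\sqrt k$, and then (8) gives

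$$
J_{i,k+1}-J_{i,k}\ge c\beta^2/k .
$$

Choose an integer constant $\tau$ with $c\ln\tau\ge C_*$. Summing shows that $i$ is informed at time $\tau k_1$.

*Step 2: every vehicle becomes informed.* Suppose $j$ is informed at a time $k\le(\tau+I)k_1$, and $A_{j'j}>0$. By Assumption 2, vehicle $j'$ receives at least $ck_1$ transitions from $j$ in the next $k_1$ episodes. While $j'$ is uninformed, each of them adds at least $(\Delta/4)^2/(I+1)$ to its dispersion, by (8) and the two facts above. Since $ck_1\gg\beta^2$, vehicle $j'$ is informed at time $k+k_1$. By connectivity, all vehicles are informed at time $(\tau+I)k_1$.

*Step 3: every vehicle becomes accurate.* Let $k_2=(\tau+I+1)k_1$. Each dataset $\mathcal D_{j,k_2}$ contains at least $k_1$ early transitions with mean command at most $1+\Delta/4$. It also contains at least $k_1$ recent ones with mean command at least $1+3\Delta/4$. One of these two means is at distance at least $\Delta/4$ from $m_{j,k_2}$. Hence (7) gives $J_{j,k_2}\ge k_1\Delta^2/16$. By Lemma 3(c),

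$$
\operatorname{Gap}(x_{j,k+1})\le C\beta^2/k_1\qquad\text{for } k_2\le k\le k_1^2. \tag{17}
$$

*Step 4: accuracy persists.* Let $\Gamma_k$ be the maximum over $j$ of the average of $\operatorname{Gap}$ on $\mathcal D_{j,k}$. At time $k_3=k_1^2$, the first $k_2$ episodes make up at most a fraction $C/k_1$ of each dataset. Since $\operatorname{Gap}$ is bounded on $[0,x_{\max}]$, (17) gives $\Gamma_{k_3}\le C\beta^2/k_1$.

For $k\ge k_3$, convexity of $\operatorname{Gap}$ and Lemma 3(d) give

$$
\operatorname{Gap}(x_{j,k+1})\le\Gamma_k+2\beta_k/\sqrt k .
$$

New transitions make up at most a fraction $I/k$ of each dataset, so $\Gamma_{k+1}\le\Gamma_k+C\beta_kk^{-3/2}$. By (15), both $\sum_{k\ge k_3}\beta_kk^{-3/2}$ and $\sup_{k\ge k_3}\beta_k/\sqrt k$ are at most $C\beta/k_1$. So (17) extends to all $k\ge k_2$, and (16) completes the proof. ∎

Say that the fleet is *trapped until $K$* if every command in episodes $1,\dots,K$ is at most $1+\Delta/4$. Every vehicle then has $\operatorname{Gap}\ge\Delta^2/(4L)$ in all these episodes.

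**Theorem 1 (Spectral threshold).** *Let Assumptions 1 and 2 hold, and fix $\kappa\ge1/2$ and $\eta\in(0,1)$. There are constants $c,C,B_0>0$ such that, for each $B\ge B_0$, Algorithm 1 satisfies the following with probability at least $1-\eta$. The true model lies in every constraint set, and:*

1. *If $\lambda>1/2$, the fleet is trapped until $cK_B$, and*
$$
\sum_{i=1}^I\operatorname{Gap}(x_{i,k})\le C\,K_B^{-2(1-\lambda)}\qquad\text{for every } k\ge CK_B .
$$
2. *If $\lambda=1/2$, the fleet is trapped until $\exp(cB^{2/3})$.*
3. *If $\lambda<1/2$, the fleet is trapped until $\exp(cB^2)$. If in addition $\kappa>1$, it is trapped forever.*

*Proof.* Work on the event (5). Part 1 follows from Lemmas 5 and 7. Parts 2 and 3 follow from Lemma 5 and Lemma 6(b), (c). ∎

Take the standard radius, $\kappa=1/2$ and $B^2\asymp\ln(1/\delta)$. The learning time is then $\tilde\Theta\big((\ln(1/\delta))^{1/(2\lambda-1)}\big)$ for $\lambda>1/2$, and at least $\delta^{-c}$ for $\lambda<1/2$.

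The theorem also shows why the coverage hypothesis of [1] fails for self-collected data. The KL version of the coverage coefficient on $\mathcal D_{i,k}$ is

$$
\sup_{\theta'\ne\theta}\frac{(f_{\theta'}-f_\theta)(x^*)^2}{\mathbb E_{\mathcal D_{i,k}}(f_{\theta'}-f_\theta)^2}
=1+\frac{N_{i,k}(x^*-m_{i,k})^2}{J_{i,k}}.
$$

By Lemma 5, this is at least $ck/\Psi_k$ throughout the quiet phase. For $\lambda<1/2$ it grows linearly in $k$ and cancels the entire gain from additional samples.

## 6 Numerical Examples

All numbers below are eigenvalue calculations combined with Theorem 1. Unless stated otherwise, each link carries all $H$ transitions.

### 6.1 Impact of the Communication Range

Place $I$ vehicles evenly on a ring, and let each hear $r$ neighbors on either side. Put $\nu=2r+1\le I$. The nontrivial eigenvalues of $W$ are $\sin(\nu t)/(\nu\sin t)$ at $t=\pi j/I$, for $1\le j\le I/2$. This expression decreases for $\nu t\le\pi$, is nonpositive for $\pi\le\nu t\le2\pi$, and is at most $1/4$ afterwards. The fleet therefore learns in polynomial time exactly when

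$$
\frac{\sin(\pi\nu/I)}{\nu\sin(\pi/I)}>\frac12 .
$$

As $I\to\infty$, the critical ratio $\nu/I$ tends to $0.603\ldots$, the solution of $\sin(\pi s)=\pi s/2$.

Table 2 uses the fleet size and track length of [1], with distance measured along a ring. The clique cover number improves steadily with the range, but only one intermediate band of ranges gives polynomial learning.

**Table 2. Eight vehicles on a 480 m ring.**

| Range $d$ (m) | $\bar\chi$ | $\lambda$ | Learning time |
|---|---|---|---|
| $[0,60)$ | 8 | 0 (each vehicle alone) | $\ge\exp(cB^2)$ |
| $[60,120)$ | 4 | $(1+\sqrt2)/3\approx0.805$ | $\tilde\Theta(B^{3.28\ldots})$ |
| $[120,180)$ | 3 | $(1+\sqrt2)/5\approx0.483$ | $\ge\exp(cB^2)$ |
| $[180,240)$ | 2 | $1/7$ | $\ge\exp(cB^2)$ |
| $\ge240$ | 1 | 0 | $\ge\exp(cB^2)$ |

### 6.2 Impact of the Topology

The path and the cycle on four vehicles both have clique cover number 2. The path has $\lambda=(3+\sqrt{33})/12\approx0.729$ and learns in polynomial time. The cycle has $\lambda=1/3$ and does not.

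Sparse graphs can also be trapped. For fixed $r$, the second adjacency eigenvalue of an $r$-regular graph is at least $2\sqrt{r-1}-o(1)$ as $I\to\infty$ [16]. For a random $r$-regular graph with $r\ge3$, it is at most $2\sqrt{r-1}+o(1)$ with high probability [17]. The corresponding value of $\lambda$ is $(1+2\sqrt{r-1})/(r+1)$, which equals $1/2$ at $r=17$. So every sufficiently large connected regular graph of fixed degree at most 16 learns in polynomial time. Almost every large regular graph of fixed degree at least 18 needs exponential time.

### 6.3 Impact of Mobility and Traffic Caps

Suppose that, after the first $I$ episodes, the graph is redrawn independently in each episode, with every pair linked with probability $p>0$. Then

$$
\lambda=\frac{1-p}{1+(I-1)p},
$$

and polynomial learning requires exactly $p<1/(I+1)$. A freely mixing fleet is therefore trapped as soon as each vehicle has one neighbor on average.

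Sending less data removes the trap on any connected graph with $I\ge2$. If $\sum_{j\ne i}A_{ij}<H/3$ for all $i$, then $W_{ii}>3/4$, and Gershgorin's theorem gives $\lambda>1/2$. On the complete graph with $h\ge1$ transitions per link, the exact condition is $h<H/(I+1)$.

## 7 Conclusion and Discussion

A pessimistic fleet that trains on its own data obtains its coverage from disagreement between vehicles, and communication uses that disagreement up. In the speed-control model, the fleet learns in polynomial time exactly when $\lambda>1/2$. The same eigenvalue then determines the learning time up to a constant factor.

The theorem concerns a scalar command, a known noise variance, a schedule independent of the commands, and an exact max-min step. It takes $B$ large with $H$ fixed, so that the first episode alone does not resolve the model. The simulations in [1] use long episodes and the exploration noise of a soft actor-critic, and our result does not contradict them.

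Several questions remain open. We have not shown that the gap tends to zero for a fixed $B$, and we do not claim that the lower bounds for $\lambda\le1/2$ are tight. For vector commands, it is natural to ask whether each additional dimension requires a further eigenvalue above $1/2$.

## Appendix: Proofs of the Auxiliary Lemmas

### A. Proof of Lemma 1

We use Theorem 1 of [18]. Let $X_t$ be predictable vectors and $\varepsilon_t$ conditionally standard Gaussian variables. Let $V\succ0$ be fixed, and put $V_t=V+\sum_{s\le t}X_sX_s^\top$. Then, with probability at least $1-\delta'$, for all $t$,

$$
\Big\|\sum_{s\le t}\varepsilon_sX_s\Big\|_{V_t^{-1}}^2\le\ln\frac{\det V_t}{\delta'^2\det V}.
$$

Condition on the commands of the first episode. Apply this bound to the transitions stored by vehicle $i$, ordered by episode, with $V=\Sigma_{i,1}$. We have

$$
\Sigma_{i,k}+\Sigma_{i,1}\preceq2\Sigma_{i,k},\qquad
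\det\Sigma_{i,k}=N_{i,k}J_{i,k}\le(IHkx_{\max})^2,\qquad
\det\Sigma_{i,1}\ge J_{i,1}.
$$

With probability at least $1-2\delta'$, the first two commands of vehicle $i$ differ by at least $\delta'$, in which case $J_{i,1}\ge\delta'^2/2$. So with probability at least $1-3\delta'$, for all $k$,

$$
\|\hat\theta_{i,k}-\theta\|_{\Sigma_{i,k}}^2\le2\sigma^2\ln\frac{8(IHkx_{\max})^2}{\delta'^4}.
$$

Take $\delta'=\delta/(3I)$ and a union bound over $i$. ∎

### B. Proof of Lemma 2

We use a standard change of variables for perturbed difference equations [19]. Put $\bar M_k=(k\,\mathrm{Id}+W)/(k+1)$ and $E_k=M_k-\bar M_k$. Write $\mathcal L(A')=A'-\operatorname{diag}(A'\mathbf 1)$. Since $N_{i,k}=n_ik+O(k^{3/4})$,

$$
E_k=\frac{\operatorname{diag}(n_i)^{-1}\,\mathcal L(A^{(k+1)}-A)}{k+1}+O(k^{-5/4}).
$$

By Assumption 2 and summation by parts, $R_k=\sum_{l\ge k}E_l$ converges and is $O(k^{-1/4})$. Both $M_k$ and $\bar M_k$ equal $\mathrm{Id}+O(1/k)$. So $Y_k=\mathrm{Id}+R_k$ satisfies

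$$
Y_{k+1}M_k=\bar M_k+E_k+R_{k+1}+O(k^{-5/4})=\bar M_kY_k+O(k^{-5/4}).
$$

The matrices $M_k,\bar M_k,Y_k$ fix $\mathbf 1$. They therefore act on $\mathbb R^I/\mathbb R\mathbf 1$, which we identify with $\mathbf 1^\perp$. For $k$ beyond some $k_0$, both $Y_k$ and $Y_k^{-1}$ are uniformly bounded.

Let $P_k=\prod_{l<k}\frac{l+\lambda}{l+1}$, so that $k^{1-\lambda}P_k$ has a positive finite limit. For a solution of $v_{k+1}=M_kv_k$ in the quotient, put $y_k=Y_kv_k/P_k$. For $k\ge k_0$,

$$
y_{k+1}=\Big(\frac{k\,\mathrm{Id}+W}{k+\lambda}+O(k^{-5/4})\Big)y_k .
$$

The spectrum of $W$ on $\mathbf 1^\perp$ lies in $[-1,\lambda]$, so the leading matrix has norm at most one. The errors are summable, and hence $\|y_k\|\le C\|y_l\|$ for $k\ge l\ge k_0$. This proves the first claim, since the finitely many factors before $k_0$ only change the constant.

The leading matrix is self-adjoint and fixes $\varphi$. So $\langle\varphi,y_k\rangle$ changes by $O(k^{-5/4})\|y_k\|$ at each step and converges. As $Y_k\to\mathrm{Id}$, the functional $Q$ exists. It remains to show that $Q(m_1)\neq0$ almost surely.

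*Constant schedule.* Here $E_k=0$, so $Q$ is a positive multiple of $\langle\varphi,\cdot\rangle$. The quantity $\langle\varphi,m_1\rangle$ is a linear form in the independent uniform commands of the first episode. The coefficients of the commands of vehicle $j$ sum to $\sum_i\varphi_iA_{ij}=\lambda n_j\varphi_j$, which is nonzero for some $j$. So this form has no atoms.

*No exchange in the first $I$ episodes.* Here $M_k=\mathrm{Id}$ for $k<I$. For $k\ge I$, the matrix $\operatorname{diag}(N_{i,k})+A^{(k+1)}$ is strictly diagonally dominant. So every $M_k$ is invertible. For a large $l$, we can therefore choose $v_1$ so that $y_l=\varphi$. Then $\lim_k\langle\varphi,y_k\rangle=1+O(l^{-1/4})\ne0$, and hence $Q\ne0$. The coordinates of $m_1$ are independent and have densities, so $Q(m_1)\ne0$ almost surely. ∎
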